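# A Short Proof of the Bounded Optimality Theorem

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

An agent that acts in real time pays for its thinking, so its best program depends on the machine and the clock as well as on the task. This view goes back to Simon [9] and Good [2], and was developed in AI by Horvitz [5] and by Dean and Boddy [1]. Russell and Subramanian [7] proved that, on a machine that runs decision rules one after another, a nearly optimal program can be learned from polynomially many episodes. Their result holds whether time is charged at a fixed rate, cut off at a known deadline, or cut off at random. We give a shorter proof of this result, Theorem 5 of [7], with the same bounds on error, confidence and computation.

The existing argument, in [7] and its journal version [8], begins by determining what an optimal program looks like. For fixed time costs and for fixed deadlines, it shows separately that a single rule is best. For random deadlines, it shows that some optimal sequence is sorted by quality and ends with the best rule. It then rewrites the value of such a sequence in a form suited to dynamic programming. The errors of learning are considered last.

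The theorem needs none of this structure. The gain from appending a rule to *any* sequence depends on that sequence only through the time spent and the best quality reached. Every sequence is therefore a path in a graph, and one longest-path computation serves all three regimes. Since no rule has to be run twice, the graph can be kept small.

The ingredients have precedents. Our edge weight is the increment used for sorted sequences in [7, Section 3.7]. Dynamic programming over time and current quality is used by Hansen and Zilberstein [3] for anytime algorithms, and by Zilberstein, Charpillet and Chassaing [10] for contract algorithms. Substituting learned rules into an optimal program, and paying for the estimation error twice, is the standard argument, also followed in [8, Section 5]. Our contribution is to prove the theorem from these ingredients alone, without ordering lemmas or a division into cases.

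Section 2 fixes the model. Section 3 gives the construction, two lemmas and the theorem. The appendix contains the complete proofs, in which the only result quoted is Hoeffding's inequality.

## 2 Bounded Optimality for Sequences of Rules

We work in the model of [7]. The environment presents independent, identically distributed *episodes*, in each of which the agent takes one action. A *rule* $r$, drawn from a language $\mathcal J$, recommends an action after a known, positive integer time $t(r)$. Its *quality* $q(r)$ is the expected reward of that action before any penalty for delay. During training, a rule can be tried on a fresh episode and this reward observed. Rewards are bounded and nonnegative, as the sampling bounds and nondecreasing profiles of [7] require. We scale them to lie in $[0,1]$.

The programs of the architecture $M_{\mathcal J,n}$ are *strategies*: nonempty finite sequences of rules of size at most $n$. The rules run in order, and the agent acts on the best one that has finished. The *duration* $T(s)$ of a strategy $s$ is the sum of the times of its rules.

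**Definition 1** *Performance profile: for $\tau\in[0,\infty]$, $Q_s(\tau)$ is the largest quality of a rule of $s$ that finishes strictly before $\tau$, or $0$ if there is none.*

Each strategy has a value $V(s)$, specified below. We write $V^*$ for the supremum of $V$ over all strategies. A *bounded optimal* program $l_{\rm opt}$ is one that attains $V^*$. The comparison thus ranges over all rules the machine can run, including those the learner never finds.

## 3 Constructing a Nearly Optimal Program

### 3.1 One utility for three real-time regimes

**Definition 2** *Value: given a random time $D\in[0,\infty]$ with distribution function $P(\tau)=\Pr[D\le\tau]$, and a nondecreasing cost function $\kappa$ with values in $[0,\infty]$,*

$$V(s)=\mathbb E\,[Q_s(D)]-\kappa(T(s)). \tag{1}$$

The value functions (1), (2) and (3) of [7] are, in order, the following instances.

| Regime | $D$ | $\kappa(T)$ |
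|---|---|---|
| Fixed time cost $c\ge0$ | $\infty$ | $cT$ |
| Fixed deadline $T_d$ | $\infty$ | $0$ if $T\le T_d$, otherwise $\infty$ |
| Stochastic deadline | the deadline | $0$ |

As in [7], the regime is known. An arithmetic operation, or an evaluation of $P$ or $\kappa$, counts as one step. Under a fixed deadline we assume that some rule meets it, since otherwise every program has value $-\infty$.

### 3.2 Learning the rules

Say that a rule $r$ *$\epsilon$-covers* a rule $x$ if

$$t(r)\le t(x)\qquad\text{and}\qquad q(r)\ge q(x)-\epsilon .$$

**Definition 3** *Agnostic learner: an algorithm that, given $k$, $\epsilon$ and $\delta$, uses episodes and time polynomial in $k$, $1/\epsilon$ and $1/\delta$, and returns a rule of size at most $k$ which, with probability at least $1-\delta$, $\epsilon$-covers every rule of size $k$.*

The existence of such a learner is the hypothesis on $\mathcal J$ in [7, Section 3.8], following Kearns, Schapire and Sellie [6]. Some such hypothesis is unavoidable: if all rules take the same time and the deadline admits just one, then finding a nearly optimal program is agnostic learning.

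The condition $t(r)\le t(x)$ is automatic when size determines running time. It is tacit in [7], and the theorem fails without it. For example, take $n=1$, $T_d=1$, and two rules with $(q,t)=(1,2)$ and $(1/2,1)$. A learner judged by quality alone, with $\epsilon<1/2$, succeeds only by returning the first rule, which misses the deadline.

### 3.3 The construction algorithm

The procedure is that of [7], with explicit sample sizes and a single version of *optimize*. We write $\hat Q$ and $\hat V$ for the profile and value computed from estimated qualities $\hat q$ in place of $q$.

**procedure** $C$

1. For $k=1,\dots,n$, call the learner with parameters $k,\epsilon,\delta/n$. Let $\mathbf R$ be the set of rules returned, and put $L=\sum_{r\in\mathbf R}t(r)$.
2. Try each $r\in\mathbf R$ on $N=1+\lfloor \ln(2n/\delta_q)/(2\epsilon_q^2)\rfloor$ fresh episodes, and let $\hat q(r)$ be its mean reward.
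3. (*optimize*) Return a strategy $l$ that maximizes $\hat V$ among strategies over $\mathbf R$ of duration at most $L$.

### 3.4 Scheduling by a longest path

Give each sequence the *state* $(t,b)$, where $t$ is its duration and $b$ its largest estimated quality. If appending a rule changes the state to $(t',b')$, then the agent gains $b'-b$ exactly when $D>t'$. The expected gain is

$$(b'-b)\,\bigl(1-P(t')\bigr). \tag{2}$$

Step 3 thus asks for a heaviest path through the states, with $\kappa$ charged at the endpoint.

**Lemma 1** *Step 3 can be carried out in $O(n^2L)$ steps.*

Take the example of [7], with $D$ uniform on $[0,10]$ and rules $r_1,r_2,r_3$ whose qualities and times are $(0.2,2)$, $(0.5,5)$ and $(0.7,7)$. The strategy $r_1r_2r_3$ is the path

$$(0,0)\to(2,0.2)\to(7,0.5)\to(14,0.7),$$

of weight $0.16+0.09+0=0.25$. The unsorted strategy $r_2r_1$ needs no special treatment. It is the path $(0,0)\to(5,0.5)\to(7,0.5)$, of weight $0.25+0$.

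### 3.5 The bounded optimality theorem

Any program can be imitated by substituting learned rules for its own and running each of them only once. The imitation has duration at most $L$, so it is one of the candidates in step 3.

**Lemma 2** *Suppose that every rule of size at most $n$ is $\epsilon$-covered by a member of $\mathbf R$, and that $|\hat q(r)-q(r)|\le\eta$ for all $r\in\mathbf R$. Then $V^*\le V(l)+\epsilon+2\eta$.*

Steps 1 and 2 secure these hypotheses with high probability, which gives the theorem.

**Theorem 1** (Russell and Subramanian) *Let $\mathcal J$ have an agnostic learner, and let $\epsilon,\epsilon_q,\delta,\delta_q\in(0,1)$. In any episodic environment, and in each of the three regimes, $C$ returns a program $l$ for $M_{\mathcal J,n}$ such that*

$$\Pr\bigl[\,V^*-V(l)<\epsilon+2\epsilon_q\,\bigr]>1-\delta-\delta_q .$$

*The number of episodes used is polynomial in $n$, $1/\epsilon$, $1/\epsilon_q$, $1/\delta$ and $1/\delta_q$. The computation time is polynomial in these quantities and $L$.*

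## 4 Summary

The bounded optimality theorem follows from one identity, the gain (2) from appending a rule, and one comparison, between a program and its imitation. Several parts of [7] are no longer needed:

- the separate analyses of fixed costs and fixed deadlines (its Lemmas 1 and 2 and Theorems 1 and 2);
- the reduction to sorted strategies (its Lemmas 3 and 4);
- the identification of the last rule (its Corollary 1).

Identity (2) replaces its Lemma 5 and its equation (4), whose proof is omitted there. Its comparison of profiles (Lemma 10) is just monotonicity of expectation in (1).

The structural results remain useful for describing optimal programs and for obtaining faster algorithms in special regimes. The proof given here uses nothing about the regime beyond (1), so it also covers a random deadline combined with any nondecreasing charge on a strategy's duration.

## 6 Appendix: Proofs

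**Proof of Lemma 1.** Form a directed graph on the pairs $(t,b)$ with $t\in\{0,\dots,L\}$ and $b\in\{0\}\cup\{\hat q(r):r\in\mathbf R\}$. For each $r\in\mathbf R$ with $t+t(r)\le L$, draw an edge labelled $r$ from $(t,b)$ to

$$(t',b')=\bigl(t+t(r),\ \max\{b,\hat q(r)\}\bigr),$$

and give it weight (2). Reading off labels is a bijection from the nonempty paths starting at $(0,0)$ to the strategies over $\mathbf R$ of duration at most $L$. Each path ends at the state of its strategy.

Appending $r$ to a sequence in state $(t,b)$ leaves $\hat Q(\tau)$ unchanged for $\tau\le t'$, and changes it from $b$ to $b'$ for $\tau>t'$. It therefore increases $\mathbb E[\hat Q(D)]$ by exactly (2). The empty sequence has profile $0$, so the path of a strategy $s$ has total weight $\mathbb E[\hat Q_s(D)]$.

Every edge increases $t$. Hence the largest weight $W(v)$ of a path from $(0,0)$ to each reachable vertex $v$ can be computed in increasing order of $t$, from $W(0,0)=0$ and

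$$W(v)=\max_{e:\,u\to v}\bigl[W(u)+\operatorname{weight}(e)\bigr],$$

where $u$ ranges over reachable vertices. Choose a reachable $(t,b)$ with $t\ge1$ that maximizes $W(t,b)-\kappa(t)$, and trace back its path. By (1), the resulting strategy is the required $l$. There are at most $(L+1)(n+1)$ vertices, each with at most $n$ outgoing edges, so this takes $O(n^2L)$ steps. ∎

**Proof of Lemma 2.** Let $s$ be any strategy. Form $s'$ by replacing each rule of $s$ with a member of $\mathbf R$ that $\epsilon$-covers it, and then keeping only the first copy of each rule. Neither operation delays a rule that remains. So whenever a rule finishes in $s$, its replacement has finished in $s'$ by the same time. Thus

$$Q_s(\tau)\le Q_{s'}(\tau)+\epsilon\quad\text{for all }\tau,\qquad T(s')\le T(s),$$

and (1) gives $V(s)\le V(s')+\epsilon$. Since $s'$ repeats no rule, $T(s')\le L$, and so $\hat V(s')\le\hat V(l)$.

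For any strategy over $\mathbf R$, the profiles $Q$ and $\hat Q$ differ by at most $\eta$ at every time, and hence so do their expectations. Therefore

$$V(s)\ \le\ V(s')+\epsilon\ \le\ \hat V(s')+\epsilon+\eta\ \le\ \hat V(l)+\epsilon+\eta\ \le\ V(l)+\epsilon+2\eta. \tag{3}$$

These inequalities remain valid when a value is $-\infty$. Take the supremum over $s$. ∎

**Proof of Theorem 1.** Each of the $n$ calls to the learner fails with probability at most $\delta/n$. So the covering hypothesis of Lemma 2 fails with probability at most $\delta$.

Hoeffding's inequality [4] states that the mean of $N$ independent random variables in $[0,1]$ differs from its expectation by at least $a>0$ with probability at most $2e^{-2Na^2}$. Put $\eta=\max_{r\in\mathbf R}|\hat q(r)-q(r)|$. The episodes in step 2 are fresh, so conditionally on $\mathbf R$,

$$\Pr[\eta\ge\epsilon_q]\le 2n\,e^{-2N\epsilon_q^2}<\delta_q .$$

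With probability greater than $1-\delta-\delta_q$, then, Lemma 2 applies with $\eta<\epsilon_q$. Since $V^*$ is finite, it gives $V^*-V(l)<\epsilon+2\epsilon_q$.

Step 1 uses episodes and time polynomial in $n$, $1/\epsilon$ and $1/\delta$. Step 2 uses at most $nN$ episodes and $O(NL)$ time. Step 3 uses no episodes and, by Lemma 1, $O(n^2L)$ time. ∎

**Remark.** The chain (3) holds for any exact maximizer of $\hat V$ over strategies from $\mathbf R$, so the error bound does not depend on how *optimize* is implemented. It also holds if the agent, not knowing the true qualities, acts on the finished rule with the highest *estimate*. At time $\tau$ that rule has true quality at least $\hat Q_l(\tau)-\eta$, which is all that the last inequality of (3) uses.
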